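\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{Two Moves Suffice: A PTAS with Sublinear Query Complexity by Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Query Efficient PTAS by Local Search}
\institute{}
\maketitle

\begin{abstract}
Ailon and Karnin showed that $k$-Correlation Clustering ($k$-CC) and Minimum
Feedback Arc-Set in Tournaments (MFAST) have polynomial time approximation
schemes that read a vanishing fraction of the input. Their schemes are
recursive, and decide at every call whether the optimal cost is high or low.
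The low cost case takes up most of their paper for $k$-CC, and rests on a
separate paper of Ailon for MFAST.

We give a short, self-contained proof of both results, with no recursion and no
test of the cost. The algorithms are local searches with two moves: relocate a
vertex, or re-solve a block of vertices approximately. For each problem, one
counting lemma shows that the gains of these moves add up to at least half of
the excess cost, until a $(1+\eps)$-approximation is reached. The bounds improve
as well: $O(\eps^{-6}k^{18}n\log n)$ queries suffice for $k$-CC, and
$O(\eps^{-4}n\log^3 n)$ for MFAST.
\end{abstract}

\section{Introduction}

We consider two problems whose input assigns one bit to every pair from a set
$V$ of $n$ vertices. In $k$-Correlation Clustering ($k$-CC) the input is a
graph. We must split $V$ into $k$ clusters, some of which may be empty, and we
pay for each edge between clusters and each non-edge inside a cluster. In
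Minimum Feedback Arc-Set in Tournaments (MFAST) the input is a tournament. We
must order $V$, and we pay for each arc that points backward. Reading the bit
of one pair is a \emph{query}. Ailon and Karnin \cite{AK} proved that, for
either problem, a single algorithm can
\begin{enumerate}
\item[(R1)] run in polynomial time, for fixed $\eps$ and $k$;
\item[(R2)] come within a factor $1+\eps$ of the optimum; and
\item[(R3)] make only $n\cdot\poly(\log n)$ queries.
\end{enumerate}
The purpose of this paper is a simpler proof of their theorem.

\subsection{Previous Work and Our Contribution}

Schemes satisfying (R1) and (R2) are due to Giotis and Guruswami \cite{GG} and
Karpinski and Schudy \cite{KS} for $k$-CC, and to Kenyon-Mathieu and Schudy
\cite{KMS} for MFAST. Algorithms satisfying (R2) and (R3) appear in
\cite{Ailon,AB,ABE}.

To get all three, \cite{AK} uses an additive approximation when the optimal cost
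is high, and recurses when it is low. For $k$-CC, the recursion requires showing
that an optimal clustering of a sample predicts the vertex costs of the true
optimum, and then recovering the large clusters. For MFAST it is Ailon's
decomposition \cite{Ailon}, which adapts the divide and conquer analysis of
Kenyon-Mathieu and Schudy and maintains samples that go stale as vertices move.
The later streaming scheme of Baweja, Jia and Woodruff \cite{BJW} keeps this
recursion and quotes its key lemma from \cite{Ailon}.

Our algorithms never commit to a decomposition of the instance. They try local
moves, and accept one only when a fresh sample certifies that it helps. A
decomposition appears only in the analysis, where it may depend on an optimal
solution, and this makes it easy to construct (Lemmas~\ref{lem:cc}
and~\ref{lem:fas}). From outside we use only the Chernoff--Hoeffding bounds and
the fact that linear programs are solvable in polynomial time.

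Several ingredients are borrowed. For MFAST, combining vertex moves with an
additive approximation on intervals, and analyzing them through random cuts,
goes back to \cite{KMS}. Randomly shifted dyadic partitions are familiar from
\cite{Arora}. Estimating a difference of costs with error proportional to the
distance between the solutions is the idea of \cite{Ailon,ABE}, and executing a
small fraction of the vertex moves in parallel is used in \cite{BJW}. The
distinction between large and small clusters is from \cite{GG}, and clusters are
matched by their overlaps in \cite{AK}. Our initial clustering is the pivot
algorithm of \cite{ACN}, stopped early as in \cite{GKBT}. Finally, our block
solver is a shortened form of the linear program of Arora, Frieze and Kaplan
\cite{AFK} with the double sampling of \cite{AK}. Everything we need about these
ingredients is proved below.

\section{Notations}

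Write $[n]=\{1,\dots,n\}$. A \emph{solution} $x$ gives each vertex $v$ a label
$x_v$. In $k$-CC the labels lie in $[k]$ and name the clusters. In MFAST they
are distinct integers, of which only the order matters. In both problems
\[
\cost(x)=\sum_{\{u,v\}}c_{uv}(x_u,x_v),\qquad c_{uv}(a,b)=c_{vu}(b,a)\in\{0,1\},
\]
and one query reveals the function $c_{uv}$. Let $\cost_B$ be the sum restricted
to pairs inside $B\subseteq V$. Let $d(x,y)$ be the number of pairs on which $x$
and $y$ \emph{differ}, meaning that just one of them separates the pair
($k$-CC), or that they order it oppositely (MFAST). Exactly one of the two
solutions pays for such a pair, so
\begin{equation}\label{eq:tri}
d(x,y)\le\cost(x)+\cost(y).
\end{equation}
Let $\OPT$ be the optimal cost and $\gap(x)=\cost(x)-\OPT$. Call $x$ \emph{far}
if $\gap(x)>\eps\OPT$.

We assume $2\le k\le n$ and $n^{-2}\le\eps\le1/2$; note that $\eps=n^{-2}$
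already forces an optimal solution. A far solution has
$\gap(x)\ge\eps\cost(x)/2$. The phrase \emph{with high probability} (w.h.p.)
means with failure probability at most $n^{-C}$, where the constant $C$ can be
made as large as we like by enlarging the samples by a constant factor. We
invoke such statements $\poly(n)$ times, so they hold simultaneously w.h.p. All
constants hidden in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ and $\poly(n)$
are absolute.

\section{Statement of Results and Method Overview}

Blocks are re-solved by the following algorithm, which is given in
Section~\ref{sec:solver}. The case $\lambda=1$ is an additive approximation as
in \cite{AK}. We will take $\lambda=\eta^2$.

\begin{theorem}\label{thm:solver}
Let $B$ be a set of $m\le n$ vertices with pair costs
$c_{uv}:[q]^2\to\{0,1\}$, where $2\le q\le\poly(n)$, and let
$0<\eta,\lambda\le1$. With $O(\eta^{-2}\lambda^{-1}m\log n)$ queries and in time
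$n^{O(\eta^{-2}\lambda^{-1}\log q)}$, one can find $y\in[q]^B$ such that w.h.p.
\[
\cost_B(y)+\lambda m^2\le(1+\eta)^4\Big(\min_{z\in[q]^B}\cost_B(z)+\lambda m^2\Big).
\]
\end{theorem}

\noindent The main results are the next two theorems.

\begin{theorem}\label{thm:cc}
With probability at least $1-n^{-3}$, a $k$-clustering of cost at most
$(1+\eps)\OPT$ can be found in time $n^{O(\eps^{-4}k^{12}\log k)}$ with
$O(\eps^{-6}k^{18}n\log n)$ queries.
\end{theorem}

\begin{theorem}\label{thm:fas}
With probability at least $1-n^{-3}$, an ordering of a tournament of cost at
most $(1+\eps)\OPT$ can be found in time $n^{O(\eps^{-4}\log(1/\eps))}$ with
$O(\eps^{-4}n\log^3n)$ queries.
\end{theorem}

These imply the theorems of \cite{AK}. The bounds there are time
$n^{O(\eps^{-14}k^{36}\log k)}$ and $O(\eps^{-14}k^{36}n\log n)$ queries for
$k$-CC, and time $n^{O(\eps^{-6})}$ and
$O(\eps^{-6}n\log n+\eps^{-4}n\log^4n)$ queries for MFAST.

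Both proofs follow one plan. Imagine moving all vertices from their current
labels to their optimal ones. Since the cost is a sum over pairs, the total gain
is the sum of the individual gains, up to a correction for pairs that interact.
We capture most of these pairs inside disjoint blocks, whose squared sizes are
small enough to pay for the error of Theorem~\ref{thm:solver}. The gap is then
nearly accounted for by vertex moves and block moves, so local search shrinks it
geometrically.

In Sections~\ref{sec:moves}--\ref{sec:fas} we set $\eta=c_0\eps/k^3$ for $k$-CC
and $\eta=c_0\eps$ for MFAST, where $c_0>0$ is a sufficiently small constant.

\section{Query Efficient Local Moves}\label{sec:moves}

This section applies to both problems. We denote the current solution by $x$,
and write $\gain(y)=\cost(x)-\cost(y)$.

\subsection{The two moves}

The gain of $y$ is a sum of $d(x,y)$ terms $\pm1$, one for each pair on which
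$x$ and $y$ differ. By Hoeffding's inequality, querying $O(\eta^{-2}\log n)$
random such pairs estimates it to within $\eta\,d(x,y)$ w.h.p. Let $\score(y)$
be the estimate minus $2\eta\,d(x,y)$, with $\score(y)=0$ if $d(x,y)=0$. Then
w.h.p.
\begin{equation}\label{eq:score}
\gain(y)-3\eta\,d(x,y)\le\score(y)\le\gain(y)-\eta\,d(x,y).
\end{equation}

In $k$-CC, the \emph{blocks} are $B_0,\dots,B_k$, where $B_j$ is the union of
the $j$ smallest clusters of $x$. To \emph{rearrange} $B_j$ is to redistribute
its vertices among these $j$ clusters. In MFAST, a block is a set of consecutive
vertices, and to rearrange it is to permute them in place. A rearrangement
affects only pairs inside the block. Each vertex and each block has the
following \emph{candidate} solutions.

\begin{itemize}
\item \emph{A vertex $v$.} In $k$-CC, give $v$ any of the $k$ labels. In MFAST,
shift $v$ left or right by $\lceil(1+\eta)^i\rceil$ places, for any integer
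$i\ge0$ for which this is possible. There are $O(\eta^{-1}\log n)$ such shifts.
\item \emph{A block $B$.} The only candidate is the rearrangement found by
Theorem~\ref{thm:solver} with $\lambda=\eta^2$. For $B_j$ in $k$-CC take $q=j$
(if $j\le1$ or $B_j$ is empty, the candidate is $x$). In MFAST take
$q=\lceil\eta^{-3}\rceil$, treat the labels as positions, let every tied pair
cost $1$, and break ties in the output arbitrarily.
\end{itemize}

The \emph{move} of a vertex or block is its candidate of highest score if that
score is positive, and is $x$ otherwise. Denote the score of the move by
$\sigma(v)$ or $\sigma(B)$; it is nonnegative. Computing the move of $B$ takes
$O(\eta^{-4}|B|\log n)$ queries.

\begin{lemma}\label{lem:moves}
With high probability the following hold.
\begin{enumerate}
\item[(a)] A move $y$ of score $\sigma$ has $\gain(y)\ge\sigma+\eta\,d(x,y)$.
\item[(b)] If $y$ changes only the label of $v$, then
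$\gain(y)\le\sigma(v)+4\eta\,d(x,y)$.
\item[(c)] If $y$ rearranges $B$, then
$\gain(y)\le\sigma(B)+O(\eta\cost_B(x)+\eta^3|B|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a), and part (b) for $k$-CC, are immediate from (\ref{eq:score}). In
MFAST, a shift by $w=d(x,y)\ge1$ places can be shortened by at most $\eta w$
places to become a candidate. This loses at most $\eta w$ in gain, so (b)
follows from (\ref{eq:score}).

For (c), let $\mu\le\cost_B(x)$ be the least value of $\cost_B$ over all
rearrangements. The candidate $y'$ satisfies
$\cost_B(y')\le\mu+O(\eta\mu+\eta^3|B|^2)$ by Theorem~\ref{thm:solver}. For
MFAST we use here that cutting the best order into $q$ nearly equal runs creates
at most $|B|^2/q$ ties, and that breaking ties never raises the cost. Now apply
(\ref{eq:score}) to $y'$, noting that $d(x,y')\le\cost_B(x)+\cost_B(y')$.
\qed
\end{proof}

In Lemmas~\ref{lem:sum}, \ref{lem:cc} and~\ref{lem:fas} we assume that (a)--(c)
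hold for all vertices and blocks.

\subsection{Adding up the gains}

Let $z$ be another solution, and call $v$ a \emph{mover} if $z_v\ne x_v$. For a
set $P$ of movers, let $x^P$ agree with $z$ on $P$ and with $x$ elsewhere. (In
MFAST we will choose the labels so that every $x^P$ is injective.) Put
$w_v=d(x,x^{\{v\}})$. Two movers $u,v$ \emph{interact} if
\[
c_{uv}(z_u,z_v)-c_{uv}(z_u,x_v)-c_{uv}(x_u,z_v)+c_{uv}(x_u,x_v)\ne0.
\]
Partition the movers into groups, and let $N$ count the interacting pairs whose
members lie in different groups. Then
\begin{equation}\label{eq:add}
\Big|\gain(z)-\sum_{\text{groups }P}\gain(x^P)\Big|\le2N.
\end{equation}
Indeed, a pair that meets at most one group contributes equally to $\gain(z)$
and to the sum. For any other pair, the two contributions differ by the
four-term expression above, whose absolute value is at most $2$.

\begin{lemma}\label{lem:sum}
Let $z$ be optimal and let $\B$ be a family of disjoint blocks. Suppose the
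groups consist of some single vertices, called \emph{strays}, and, for each
$B\in\B$, one possibly empty set $P$ such that $x^P$ rearranges $B$. Then
\[
\gap(x)\le\sum_{v\in V}\sigma(v)+\sum_{B\in\B}\sigma(B)
+O\Big(N+\eta\sum_{\text{movers }v}w_v+\eta^3\sum_{B\in\B}|B|^2+\eta\cost(x)\Big).
\]
\end{lemma}

\begin{proof}
We have $\gap(x)=\gain(z)$. In (\ref{eq:add}), apply Lemma~\ref{lem:moves}(b) to
the strays and Lemma~\ref{lem:moves}(c) to the other groups. Disjointness gives
$\sum_{B\in\B}\cost_B(x)\le\cost(x)$.
\qed
\end{proof}

\section{Query Efficient PTAS for $k$-CC}\label{sec:cc}

\subsection{The moves cover half of the gap}

\begin{lemma}\label{lem:cc}
If $x$ is far, then $\sum_v\sigma(v)+\sigma(B_j)\ge\gap(x)/2$ for some $j$.
\end{lemma}

\begin{proof}
Let $z$ be optimal, and let $X_v$ and $Z_v$ be the clusters containing $v$ in
$x$ and in $z$. By (\ref{eq:tri}),
$\sum_v|X_v\triangle Z_v|=2d(x,z)\le4\cost(x)$.

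If $|X_v\triangle Z_v|<|X_v|/2$, then $X_v\cap Z_v$ is a strict majority of both
$X_v$ and $Z_v$. Such pairs of clusters therefore form a matching, and we rename
the clusters of $z$ so that matched clusters have the same label. Now every
mover has $|X_v\triangle Z_v|\ge|X_v|/2$. If there are $M$ movers, $M_i$ of them
in cluster $i$ of $x$, then
\[
4\cost(x)\ge\sum_iM_i^2/2\ge M^2/(2k),\qquad\text{so}\qquad M^2\le8k\cost(x).
\]
The cluster of a mover $v$ in $x^{\{v\}}$ differs from $Z_v$ only in movers.
Hence $w_v\le|X_v\triangle Z_v|+M$, and
$\sum w_v\le4\cost(x)+M^2=O(k)\cost(x)$.

Let $B_j$ consist of the $j$ clusters of $x$ of size at most $M/\eta$. Then
$\eta^2|B_j|^2\le k^2M^2\le8k^3\cost(x)$. The movers whose old and new labels
both belong to these clusters form one group, which rearranges $B_j$. All other
movers are strays. A stray leaves or enters a cluster of size above $M/\eta$, so
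$w_v\ge M/\eta-1$. It interacts with at most $M-1\le\eta w_v$ movers, and thus
$N\le\eta\sum w_v$.

The error term in Lemma~\ref{lem:sum} is therefore
$O(\eta k^3)\cost(x)\le\eps\cost(x)/4\le\gap(x)/2$.
\qed
\end{proof}

\subsection{The PTAS}

A rough initial solution makes the number of rounds independent of $n$. A
\emph{pivot clustering} is drawn as follows, with at most $kn$ queries. Start
with $U=V$. For $i=1,\dots,k-1$, as long as $U\neq\emptyset$, pick $v\in U$
uniformly, and remove $v$ and its neighbors in $U$ to form cluster $i$. What
remains is cluster $k$.

\begin{lemma}\label{lem:pivot}
A pivot clustering has expected cost at most $3^{k-1}\OPT$.
\end{lemma}

\begin{proof}
Before a pivot is picked, let $z$ be a cheapest $k$-clustering that includes the
clusters already formed. Let $e_v$ count the vertices $u\in U$ for which $z$
pays for $\{u,v\}$. At least two labels remain, so relabeling these $e_v$
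vertices turns the cluster of $v$ into the one that the pivot $v$ would form.
This adds at most $e_v|U|$ to the cost, and $\E_v[e_v|U|]\le2\cost(z)$. So each
pivot at most triples the expected cost of the cheapest completion.
\qed
\end{proof}

\begin{algorithm}[ht]
\caption{PTAS for $k$-CC}\label{alg:cc}
\emph{Input}: Query access to a graph on $V$, and parameters $k,\eps$.\\
\emph{Output}: A $k$-clustering $x$.

\smallskip
Start from any $x$. Repeat $\Theta(\log n)$ times: draw a pivot clustering $y$,
and replace $x$ by $y$ if $\score(y)>0$.

\smallskip
Set $r=\lceil4k/\eta\rceil$, and repeat for $\Theta(r\log(3^k/\eps))$ rounds:
\begin{itemize}
\item Compute the moves of all vertices and of $B_1,\dots,B_k$.
\item Number the vertices $1,\dots,n$ by nondecreasing cluster size. A
\emph{batch} is a residue class modulo $r$. Its move makes the moves of its
vertices simultaneously, and its score is the sum of theirs.
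\item Among the $r$ batches and $k$ blocks, make the move of highest score.
\end{itemize}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:cc}]
By Lemma~\ref{lem:pivot} and Markov's inequality, w.h.p.\ Algorithm~\ref{alg:cc}
draws some $y$ with $\cost(y)\le3^k\OPT$. If this $y$ is rejected, then
(\ref{eq:tri}) and (\ref{eq:score}) give
$\cost(x)-\cost(y)\le3\eta(\cost(x)+\cost(y))$, so $\cost(x)\le2\cost(y)$.
Replacements only lower the cost, so the rounds begin with
$\cost(x)\le2\cdot3^k\OPT$.

We claim that a batch gains at least its score. Let $z$ be the result of its
move and let $v$ be a mover. Then $w_v\ge\max\{1,|X_v|-1\}\ge|X_v|/2$. The
vertices $1,\dots,v$ lie in clusters of size at most $|X_v|$, so
$v\le k|X_v|\le2kw_v$. Thus at most $v/r\le\eta w_v/2$ vertices precede $v$ in
its batch. Taking singleton groups in (\ref{eq:add}), we get
$2N\le\eta\sum w_v$, and Lemma~\ref{lem:moves}(a) proves the claim.

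So no round increases the cost. By Lemma~\ref{lem:cc}, a round that starts from
a far $x$ gains at least $\gap(x)/(2(r+k))\ge\gap(x)/(4r)$. Hence $x$ is no
longer far after $O(r\log(3^k/\eps))$ rounds.

A round makes $O(k\eta^{-4}n\log n)$ queries and takes time
$n^{O(\eta^{-4}\log k)}$. The total number of queries is
$O(k^2\eta^{-5}\log(3^k/\eps)\,n\log n)=O(\eps^{-6}k^{18}n\log n)$.
\qed
\end{proof}

\section{Query Efficient PTAS for MFAST}\label{sec:fas}

\subsection{The moves cover half of the gap}

Name the vertices $1,\dots,n$ in their current order and set $x_v=2v$, which
leaves the odd labels free. Let $\ell_{\max}$ be the largest power of two not
exceeding $n/\eta$, and draw a shift $\tau\in[\ell_{\max}]$ uniformly. A
\emph{cell} is an interval of integers $\tau+i\ell+[\ell]$, where
$i\in\mathbb Z$ and $\ell\in\{1,2,4,\dots,\ell_{\max}\}$. Any two cells are
nested or disjoint. A cell $J$ defines the block $B_J=\{v:2v\in J\}$. Let
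$\mathcal J_\tau$ be the set of cells whose block is nonempty.

\begin{lemma}\label{lem:fas}
If $x$ is far, then
$\sum_v\sigma(v)+\E_\tau\sum_{J\in\mathcal J_\tau}\sigma(B_J)\ge\gap(x)/2$.
\end{lemma}

\begin{proof}
Let $\pi(v)$ be the rank of $v$ in an optimal order. Represent this order by
$z_v=2v$ if $\pi(v)=v$, and $z_v=2\pi(v)+1$ otherwise. The \emph{chord} $I_v$ of
a mover is the interval of integers with endpoints $x_v$ and $z_v$, both
included. All chord endpoints are distinct, and
$w_v\le|I_v|\le4|\pi(v)-v|$. The two orders differ on at least $|\pi(v)-v|$
pairs containing $v$ (cf.\ \cite{DG}), so by (\ref{eq:tri}),
\[
L:=\sum_{\text{movers }v}|I_v|\le8d(x,z)\le16\cost(x).
\]
Let $h(t)$ be the number of chords containing the integer $t$. Then
$\sum_th(t)=L$, and $|h(t+1)-h(t)|\le1$ because the endpoints are distinct.

Call a cell $J$ \emph{heavy} if $h(t)\ge\eta|J|$ for some $t\in J$. The maximal
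heavy cells are disjoint; let $\B$ consist of their nonempty blocks. The movers
whose chords lie inside one maximal heavy cell $J$ form a group, which
rearranges $B_J$. The remaining movers are strays.

\emph{The blocks are small.} In a heavy cell $J$, the $g=\lceil\eta|J|\rceil$
points nearest to a maximizer of $h$ have values at least $g,g-1,\dots,1$. Hence
$\sum_{t\in J}h(t)\ge\eta^2|J|^2/2$. Summing over the maximal heavy cells gives
\[
\eta^2\sum_{B\in\B}|B|^2\le2L.
\]

\emph{Few pairs interact across groups.} If $I_u$ contains neither endpoint of
$I_v$, then the relative order of $u$ and $v$ does not depend on whether $u$ has
moved, so they do not interact. This has two consequences. Every pair counted by
$N$ contains a stray, and $v$ interacts with at most $2h_v$ movers, where
$h_v=\max\{h(x_v),h(z_v)\}\in[n]$.

Fix an endpoint of $I_v$ attaining $h_v$, and let $\ell$ be the power of two in
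$(h_v/(2\eta),\,h_v/\eta]$. The cell of length $\ell$ containing this endpoint
is heavy. So $v$ can be a stray only if a boundary between cells of length
$\ell$ splits $I_v$, which has probability at most
$|I_v|/\ell\le2\eta|I_v|/h_v$. Therefore
\[
\E_\tau N\le\sum_{\text{movers }v}2h_v\cdot\frac{2\eta|I_v|}{h_v}=4\eta L.
\]
The expected error term in Lemma~\ref{lem:sum} is thus
$O(\eta)\cost(x)\le\eps\cost(x)/4\le\gap(x)/2$. The cells not used in $\B$
contribute nonnegative scores.
\qed
\end{proof}

\subsection{The PTAS}

The algorithm does not need to know which cells are heavy, because trying a
useless move does no harm.

\begin{algorithm}[ht]
\caption{PTAS for MFAST}\label{alg:fas}
\emph{Input}: Query access to a tournament on $V$, and a parameter $\eps$.\\
\emph{Output}: An ordering $x$.

\smallskip
Start from any $x$, and repeat for $\Theta(n\log n)$ steps:
\begin{itemize}
\item Draw a shift $\tau$, and then a uniform element of
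$V\sqcup\mathcal J_\tau$.
\item Compute the move of this vertex, or of this cell's block, and make it.
\end{itemize}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:fas}]
There are $O(\log n)$ cell lengths, and $\mathcal J_\tau$ has at most
$2n/\ell+2$ cells of length $\ell$. So each step of Algorithm~\ref{alg:fas}
chooses among at least $n$ and at most $O(n)$ options.

For the analysis, imagine that each step computes the moves of all vertices and
all $O(n^2)$ blocks before drawing $\tau$. Call the step \emph{sound} if the
conclusions of Lemma~\ref{lem:moves} hold for all of them. A sound step does not
increase the cost. If $x$ is far, then by Lemma~\ref{lem:fas} its expected gain,
given the computed moves, is $\Omega(\gap(x)/n)$. Let $\Phi_t$ be the gap after
$t$ steps if all these steps were sound and $x$ is still far, and let $\Phi_t=0$
otherwise. Then
\[
\Phi_0\le n^2,\qquad \E\Phi_{t+1}\le(1-\Omega(1/n))\,\E\Phi_t .
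\]
After $O(n\log n)$ steps we have $\E\Phi_t\le n^{-5}$. Since $\Phi_t$ is a
nonnegative integer, it is then zero with probability at least $1-n^{-5}$. All
steps are sound w.h.p., and in that case $\Phi_t=0$ means that $x$ is not far.

A vertex step makes $O(\eta^{-3}\log^2n)$ queries, and a block step makes
$O(\eta^{-4}|B|\log n)$. The cells of each length partition $V$, so the size of
the chosen block (zero in a vertex step) has mean $O(\log n)$. These sizes do
not depend on $x$, are independent across steps, and lie in $[0,n]$. By
Chernoff's bound their sum is $O(n\log^2n)$ w.h.p. The algorithm therefore makes
$O(\eta^{-4}n\log^3n)$ queries w.h.p., and we halt it if it would exceed this
budget. The total failure probability is at most $3n^{-5}\le n^{-3}$. The
running time is $n^{O(\eta^{-4}\log(1/\eta))}$ by Theorem~\ref{thm:solver}.
\qed
\end{proof}

\section{Query Efficient Approximation inside a Block}\label{sec:solver}

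As in \cite{AK}, we use one common sample whose labels are enumerated, and one
private sample per vertex for evaluating labelings. Adding a constant to the
pair costs makes all sampling errors multiplicative.

\begin{proof}[of Theorem~\ref{thm:solver}]
Put $c_{vv}=0$. For a list $R$ of vertices of $B$, define
\[
b^R_v(a,y)=2\lambda+\frac1{|R|}\sum_{u\in R}c_{uv}(y_u,a).
\]
This depends on $y$ only through its labels on $R\setminus\{v\}$. Draw lists $S$
and $S_v$ $(v\in B)$, each of $s=\Theta(\eta^{-2}\lambda^{-1}\log n)$
independent uniform vertices of $B$. Query each $v$ against $S$ and $S_v$. These
are the only queries. Set
\[
F(y)=\sum_{v\in B}b^B_v(y_v,y)=\frac2m\big(\cost_B(y)+\lambda m^2\big),\qquad
\hat F(y)=\sum_{v\in B}b^{S_v}_v(y_v,y),
\]
and fix a minimizer $z$ of $F$. By Chernoff's bound, an average of $t$
independent variables in $[2\lambda,3]$ is within a factor $1+\eta$ of its mean,
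except with probability $2e^{-\Omega(\eta^2\lambda t)}$. Apply this with $t=s$
and with $t=sm$, and take union bounds over $2mq$ and $q^m$ events respectively.
We find that w.h.p.
\begin{enumerate}
\item[(i)] $b^S_v(a,z)$ and $b^{S_v}_v(a,z)$ are within a factor $1+\eta$ of
$b^B_v(a,z)$ for all $v,a$;
\item[(ii)] $\hat F(y)$ is within a factor $1+\eta$ of $F(y)$ for all
$y\in[q]^B$.
\end{enumerate}

For each of the at most $q^s$ labelings $\zeta$ of $S$, put
$g_{va}=(1+\eta)^2b^S_v(a,\zeta)$ and solve the following linear program. Its
variables are a distribution $p_v$ on $[q]$ for each $v$, and $y\sim p$ means
that the labels $y_v\sim p_v$ are drawn independently.
\[
\text{minimize }\sum_{v,a}p_v(a)g_{va}\quad\text{subject to}\quad
\E_{y\sim p}\,b^{S_v}_v(a,y)\le g_{va}\ \text{ for all }v,a.
\]
Since $b^{S_v}_v(a,y)$ does not depend on $y_v$, every feasible $p$ satisfies
$\E_{y\sim p}\hat F(y)\le\sum_{v,a}p_v(a)g_{va}$. Fixing the labels one at a
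time by conditional expectations, we obtain a labeling whose $\hat F$ is at most
the value of the program. Among the labelings so obtained, output the $y$ with
least $\hat F(y)$.

When $\zeta$ agrees with $z$, (i) shows that the point mass at $z$ is feasible
and has value at most $(1+\eta)^3F(z)$. By (ii), the output satisfies
$F(y)\le(1+\eta)\hat F(y)\le(1+\eta)^4F(z)$. The running time is
$q^s\poly(n,s)$.
\qed
\end{proof}

\section{Discussion and Future Work}

The enumeration in Theorem~\ref{thm:solver} is the only step whose time is not
polynomial in $n$, $k$ and $1/\eps$. As in \cite{AK}, it puts $\eps$ in the
exponent of $n$, which the schemes of \cite{KS,BJW} avoid. The local searches
use the solver only through Lemma~\ref{lem:moves}(c), so a faster solver with
the same guarantee would speed up both. We do not know whether the method can
bring the query complexity of MFAST down to $O(n\log n)$ for fixed $\eps$, the
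number already needed to sort a transitive tournament.

\end{document}
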